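# A Short Proof of Local Convergence for Perturbed Augmented Lagrangian Methods under Second-Order Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Solodov proved local convergence of perturbed augmented Lagrangian methods for problems with Lipschitz-continuous first derivatives, assuming second-order sufficiency but no constraint qualification. Their theorem concerns large penalty parameters, small perturbations, and localized primal iterates. We give a short direct proof. Besides elementary calculus, it uses only Hoffman's error bound and Clarke's mean-value theorem. The main step is the choice of one auxiliary Lagrange multiplier, which controls both the dual step and the new distance to the solution set. Existence of the iterates and the linear and quadratic rates are obtained under the original hypotheses, with less restrictive localization constants. For penalty parameters tending to infinity, we characterize when the rate is superlinear. This is the case if the smallness assumption on the perturbations holds at the limit of the iterates. An example shows that imposing it only at the reference solution, as in the original wording, is not enough. The proximal and smoothed methods follow as applications.

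**Keywords** Augmented Lagrangian · Proximal method of multipliers · Smoothing · Second-order sufficiency · Hoffman's error bound · Rate of convergence

**Mathematics Subject Classification** 90C30 · 90C31 · 65K05

## 1 Introduction

This paper concerns the nonlinear program

$$\text{minimize } f(x)\ \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1}$$

with data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, $g:\mathbb R^n\to\mathbb R^m$ whose first derivatives are locally Lipschitz-continuous. Write $F=(h,g)$, $y=(\lambda,\mu)\in\mathbb R^l\times\mathbb R^m$, and $u=(x,y)$. The Lagrangian and the augmented Lagrangian with penalty parameter $c>0$ are

$$L(x,y)=f(x)+\langle y,F(x)\rangle,$$

$$L_c(x,y)=f(x)+\frac1{2c}\left(\|\lambda+ch(x)\|^2+\|\max\{0,\mu+cg(x)\}\|^2\right).$$

The symbol $\nabla$ always denotes the gradient in $x$.

In the perturbed augmented Lagrangian framework of Izmailov and Solodov [13], an iterate $u^k=(x^k,\lambda^k,\mu^k)$ is followed by $u^{k+1}$ satisfying

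$$\nabla L_{c_k}(x^{k+1},y^k)+\Omega(c_k,u^k,x^{k+1}-x^k)\ni0, \tag{2}$$

$$\lambda^{k+1}=\lambda^k+c_kh(x^{k+1}),\qquad \mu^{k+1}=\max\{0,\mu^k+c_kg(x^{k+1})\}. \tag{3}$$

Here $\Omega$ is a multifunction whose values are subsets of $\mathbb R^n$. The choice $\Omega=\{0\}$ gives the classical method of multipliers [9, 14]. Other choices describe inexact minimization, proximal regularization [15], or smoothing of the maximum [1].

We first recall the closest work. Fernández and Solodov [4] showed that second-order sufficiency alone yields local primal-dual linear convergence of the classical method. Izmailov and Kurennoy [11] treated data with Lipschitz-continuous derivatives. Hang and Sarabi [7, 8] extended the theory to composite problems with twice continuously differentiable mappings. These analyses combine an error bound for the optimality system, quadratic growth of $L_c$, an estimate of the primal-dual step, and a version of Fischer's iterative framework [5]. Rockafellar [16] takes another route, through local duality, which for (1) needs the strong second-order condition.

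Our subject is [13, Theorem 3.3], the main result for (2), (3). It permits nonunique multipliers and localizes only the primal iterates. Its proof draws on four earlier results:

- an abstract Newtonian scheme [11, Theorem 4.1];
- upper-Lipschitz stability of the optimality system [12, Corollary 1];
- uniform quadratic growth of $L_c$ [11, Proposition 3.3];
- estimates for exact solutions of the subproblems [4, Corollary 3.2, Proposition 3.3].

It then bounds the dual step by a further argument by contradiction, involving normalized multiplier increments and the projection of a polyhedral cone.

The proof below uses none of these results. One compactness argument turns second-order sufficiency into an inequality (Lemma 2.1). Integrating that inequality shows that the subproblems are solvable (Proposition 3.1). One application of Hoffman's bound produces a multiplier that gives both the bound on the dual step and the contraction estimate (Proposition 3.2). Summing a geometric series then proves the theorem (Theorem 3.1).

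Several ideas are inherited. Lemma 2.1 is an argument of Finsler–Debreu type [3]. Obtaining solvability from quadratic growth follows [4, 11], combining Hoffman's bound with second-order conditions is familiar from error bound theory (see [6, 12]), and the final summation is that of [5]. The sign relation and the second-order estimate used in Step 2 of Proposition 3.2 have limiting counterparts in [13]. What appears to be new is the choice of the polyhedron (17), which makes the step estimate a direct computation and merges it with the error bound.

One clause of [13, Theorem 3.3] needs a correction. Superlinear convergence requires the perturbations to be small near the limit of the iterates, and this limit may differ from the reference solution. Example 3.1 shows that the clause fails if read literally, and Theorem 3.1(d) gives the necessary and sufficient condition. All the other assertions are proved under the original hypotheses.

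Section 2 contains the tools. Section 3 proves the main theorem and also recovers its companion for a unique multiplier [13, Theorem 3.2]. Sections 4 and 5 treat the proximal and smoothed methods. Uniqueness of the iterates under stronger assumptions [13, Theorem 3.1] is a separate matter, which we do not discuss.

Norms are Euclidean, $B(u,\varepsilon)$ is a closed ball, and convergence rates are in the quotient sense. For $v\in\mathbb R^l\times\mathbb R^m$ and $i\in\{1,\dots,m\}$, we write $v_i$ for the $i$th component of the *second* block of $v$; thus $y_i=\mu_i$. Finally, $Z=\{0\}\times\mathbb R^m_-\subset\mathbb R^l\times\mathbb R^m$.

## 2 Preliminaries

Let $\bar x$ be feasible in (1), and let $A=\{i\mid g_i(\bar x)=0\}$. The Lagrange multipliers at $\bar x$ form the polyhedron

$$\mathcal M=\{y\mid \nabla L(\bar x,y)=0,\ \ y_i\ge0\ (i\in A),\ \ y_i=0\ (i\notin A)\}.$$

For $\bar y\in\mathcal M$, put $\bar u=(\bar x,\bar y)$ and $A_+=\{i\in A\mid\bar y_i>0\}$. The critical cone is

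$$C=\{\xi\mid h'(\bar x)\xi=0,\ \ g_i'(\bar x)\xi\le0\ (i\in A),\ \ g_i'(\bar x)\xi=0\ (i\in A_+)\}.$$

The following hypothesis, taken from [13, Theorem 3.3], is in force throughout.

**Assumption (A)** The functions $f$, $h$, $g$ have Lipschitz-continuous derivatives near $\bar x$, and $\bar y\in\mathcal M$ satisfies the second-order sufficient condition

$$\langle H\xi,\xi\rangle>0\qquad\forall H\in\mathcal H,\ \ \forall\xi\in C\setminus\{0\}, \tag{4}$$

where $\mathcal H$ is Clarke's generalized Jacobian of $\nabla L(\cdot,\bar y)$ at $\bar x$.

We measure the error by

$$\Delta(u)=\|x-\bar x\|+\operatorname{dist}(y,\mathcal M).$$

Note that $\Delta(u)\le\sqrt2\,\|u-u^*\|$ for every $u^*\in\{\bar x\}\times\mathcal M$. For $x=\bar x+\xi$ near $\bar x$ and arbitrary $y$, Lipschitz continuity of the derivatives gives

$$\nabla L(x,y)-\nabla L(\bar x,y)=O\big((1+\|y\|)\|\xi\|\big), \tag{5}$$

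$$F(x)-F(\bar x)=F'(\bar x)\xi+O(\|\xi\|^2)=F'(x)\xi+O(\|\xi\|^2). \tag{6}$$

We use two classical facts.

*Hoffman's bound* [10]. For any matrices $P$, $Q$ there is $\kappa>0$ such that

$$\operatorname{dist}(y,S)\le\kappa\big(\|Py-a\|+\|\max\{0,Qy-d\}\|\big)$$

for all $y$ and all $a$, $d$ for which $S=\{p\mid Pp=a,\ Qp\le d\}$ is nonempty.

*Clarke's mean-value theorem*, combined with upper semicontinuity of the generalized Jacobian [2, Propositions 2.6.2 and 2.6.5]. If $G$ is Lipschitz-continuous near $\bar x$, then its generalized Jacobian $\partial G(\bar x)$ is nonempty and compact, and $G(x)-G(\bar x)=H_x(x-\bar x)$ for some matrices $H_x$ with $\operatorname{dist}(H_x,\partial G(\bar x))\to0$ as $x\to\bar x$.

Condition (4) enters the analysis only through the next lemma.

**Lemma 2.1** *Under (A), there exist $\gamma,K,\rho>0$ such that*

$$\langle\nabla L(\bar x+t\xi,p),\xi\rangle\ \ge\ t\left(2\gamma\|\xi\|^2+\langle p,z\rangle-K\|F(\bar x+\xi)-z\|^2\right) \tag{7}$$

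*for all $\xi\in B(0,\rho)$, $p\in\mathcal M\cap B(\bar y,\rho)$, $z\in Z$, and $t\in[0,1]$.*

*Proof* For $t=0$ both sides vanish. Also, $\langle p,z\rangle$ is a sum of nonpositive terms. If (7) fails with $\gamma=\rho=1/k$ and $K=k$ for all large $k$, we therefore get $\xi^k\to0$, $p^k\to\bar y$ in $\mathcal M$, $z^k\in Z$, and $t_k\in(0,1]$ with

$$\frac1{t_k}\langle\nabla L(\bar x+t_k\xi^k,p^k),\xi^k\rangle+|\langle p^k,z^k\rangle|+k\|F(\bar x+\xi^k)-z^k\|^2<\frac2k\nu_k^2, \tag{8}$$

where $\nu_k=\|\xi^k\|$. In particular $\nu_k>0$. Since $F'(\bar x)^\top(p^k-\bar y)=0$, the mean-value theorem yields

$$\nabla L(\bar x+t_k\xi^k,p^k)=\nabla L(\bar x+t_k\xi^k,\bar y)+o(t_k\nu_k)=t_kH_k\xi^k+o(t_k\nu_k),$$

with $\operatorname{dist}(H_k,\mathcal H)\to0$. Along a subsequence, $H_k\to H\in\mathcal H$ and $\xi^k/\nu_k\to\xi\ne0$. The first term of (8), divided by $\nu_k^2$, then tends to $\langle H\xi,\xi\rangle$. Hence

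$$\langle H\xi,\xi\rangle\le0,\qquad\langle p^k,z^k\rangle=O(\nu_k^2),\qquad F(\bar x+\xi^k)=z^k+o(\nu_k).$$

The third relation gives $h'(\bar x)\xi=0$ and $g_i'(\bar x)\xi\le0$ for $i\in A$. For $i\in A_+$, the second gives $z_i^k=O(\nu_k^2)$, so that $g_i'(\bar x)\xi=0$. Thus $\xi\in C\setminus\{0\}$, and the first relation contradicts (4). □

We fix these constants, taking $\rho$ so small that the derivatives are Lipschitz-continuous on a neighborhood of $B(\bar x,\rho)$.

## 3 Perturbed Augmented Lagrangian Methods: A Direct Analysis

We begin with a single step. Take $c>0$, a current point $\tilde u=(\tilde x,\tilde y)$ with $\tilde y=(\tilde\lambda,\tilde\mu)$, and a trial point $x=\bar x+\xi$. Write $\Delta=\Delta(\tilde u)$, and let $\hat y$ be the projection of $\tilde y$ onto $\mathcal M$. Then $\|\tilde y-\hat y\|\le\Delta$ and $\|\hat y-\bar y\|\le\|\tilde y-\bar y\|$. Set

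$$b=\big(h(x),\max\{-\tilde\mu/c,\,g(x)\}\big),\qquad y=\tilde y+cb,\qquad z=F(x)-b,\qquad u=(x,y).$$

Thus $y$ is the dual update (3), and $z=(0,\min\{0,g(x)+\tilde\mu/c\})$. Consequently,

$$z\in Z,\qquad y_i\ge0,\qquad y_iz_i=0\quad(i=1,\dots,m). \tag{9}$$

The definition of $L_c$ also gives

$$L_c(x,\tilde y)=f(x)+\frac{\|y\|^2}{2c},\qquad \omega:=\nabla L_c(x,\tilde y)=\nabla L(x,y). \tag{10}$$

The first proposition shows that the subproblem has a solution close to $\bar x$.

**Proposition 3.1** *Let (A) hold, $c\ge2K$, and $\|\tilde y-\bar y\|\le\rho$. Then, for all $x\in B(\bar x,\rho)$,*

$$L_c(x,\tilde y)-L_c(\bar x,\tilde y)\ \ge\ \gamma\|\xi\|^2+\frac c4\|b\|^2-\Delta\|b\|\ \ge\ \gamma\|\xi\|^2-\frac{\Delta^2}{c}. \tag{11}$$

*If moreover $\Delta^2<\gamma c\rho^2$, there exists $x$ with*

$$\nabla L_c(x,\tilde y)=0,\qquad\gamma c\|x-\bar x\|^2\le\Delta^2. \tag{12}$$

*Proof* Integrate (7) over $t\in[0,1]$, with $p=\hat y$. As $L(\bar x,\hat y)=f(\bar x)$ and $\langle\hat y,z\rangle\le0$, we get

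$$f(x)+\langle\hat y,b\rangle=L(x,\hat y)-\langle\hat y,z\rangle\ge f(\bar x)+\gamma\|\xi\|^2-\frac K2\|b\|^2.$$

By (10) and feasibility of $\bar x$,

$$L_c(x,\tilde y)=f(x)+\langle\tilde y,b\rangle+\frac c2\|b\|^2+\frac{\|\tilde y\|^2}{2c},\qquad L_c(\bar x,\tilde y)\le f(\bar x)+\frac{\|\tilde y\|^2}{2c}.$$

These three relations give the first inequality in (11), and completing the square gives the second. By (11), a minimizer of $L_c(\cdot,\tilde y)$ over $B(\bar x,\rho)$ satisfies the inequality in (12). If $\Delta^2<\gamma c\rho^2$, this minimizer is interior, hence stationary. □

The second proposition applies to approximate stationary points, whether or not they are minimizers. Its constants do not depend on $c$.

**Proposition 3.2** *Let (A) hold, and fix $\Sigma>0$. There exist $M\ge1$, $\hat c\ge1$, and $\eta>0$ with the following property. Suppose that $c\ge\hat c$, that $\|\tilde u-\bar u\|$, $\|\xi\|$, $\|\omega\|$ are at most $\eta$, and that*

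$$\|\xi\|^2\le\Sigma\,(\|b\|+1/c)\,\Delta. \tag{13}$$

*Then*

$$\Delta(u)\le M(\|\omega\|+\Delta/c), \tag{14}$$

$$\|u-\tilde u\|\le M(\|\omega\|+\Delta). \tag{15}$$

*If $\mathcal M=\{\bar y\}$, hypothesis (13) can be omitted.*

*Proof* All $O(\cdot)$ constants in this proof depend only on the problem, $\bar u$, and $\Sigma$. They are uniform over $c\ge1$ and small $\eta$. Put $D=\|y-\tilde y\|=c\|b\|$, so that (13) reads

$$c\|\xi\|^2\le\Sigma(1+D)\Delta. \tag{16}$$

*Step 1: the auxiliary multiplier.* For $i\notin A$ we have $\bar y_i=0$ and $g_i(\bar x)<0$, so $y_i=0$ when $\eta$ is small. Consider the polyhedron

$$S=\{p\in\mathcal M\mid p_i\le\hat y_i\ \text{ for all } i \text{ with } y_i=0\}. \tag{17}$$

It contains $\hat y$, and $y$ satisfies all its defining constraints except possibly $\nabla L(\bar x,p)=0$. Only finitely many constraint matrices can occur in (17). By Hoffman's bound, (5), and (10), there is thus $p\in S$ with

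$$e:=\|y-p\|=O(\|\nabla L(\bar x,y)\|)=O\big(\|\omega\|+(1+D)\|\xi\|\big). \tag{18}$$

*Step 2: the dual step.* Let $w=p-\hat y$. By (9) and (17), $\langle z,w\rangle\ge0$. Since $p,\hat y\in\mathcal M$, we have $\langle F(\bar x),w\rangle=0$ and $F'(\bar x)^\top w=0$. Therefore, by (6),

$$\langle b,w\rangle\le\langle F(x),w\rangle=O(\|\xi\|^2\|w\|).$$

The vector $w-cb=(p-y)+(\tilde y-\hat y)$ has norm at most $e+\Delta$. Hence

$$\|w\|^2=\langle w-cb,w\rangle+c\langle b,w\rangle\le\big(e+\Delta+O(c\|\xi\|^2)\big)\|w\|.$$

Together with (16) and (18), this gives

$$D\le\|w\|+e+\Delta=O\big(\|\omega\|+(1+D)(\|\xi\|+\Delta)\big).$$

If $\mathcal M=\{\bar y\}$, then $w=0$, and the same estimate holds without (16). For small $\eta$, the coefficient of $D$ on the right is at most $1/2$. Absorbing that term and returning to (18), we obtain

$$D=O(\|\omega\|+\|\xi\|+\Delta),\qquad e=O(\|\omega\|+\|\xi\|). \tag{19}$$

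*Step 3: the new error.* By (19), both $e$ and $\|p-\bar y\|$ are $O(\eta)$, so Lemma 2.1 applies to $p$. We have $\langle y-p,F(\bar x)\rangle=0$, since $y_i=p_i=0$ for $i\notin A$. Using also (6), (9), and $F(x)=b+z$, we find

$$\begin{aligned}
\langle\omega,\xi\rangle&=\langle\nabla L(x,p),\xi\rangle+\langle y-p,F'(x)\xi\rangle\\
&=\langle\nabla L(x,p),\xi\rangle-\langle p,z\rangle+\langle y-p,b\rangle+O(e\|\xi\|^2)\\
&\ge\gamma\|\xi\|^2-K\|b\|^2-e\|b\|.
\end{aligned}$$

The last line follows from (7) with $t=1$, once $\eta$ is so small that the remainder is at most $\gamma\|\xi\|^2$ in absolute value.

Put $\beta=\|\omega\|+\|b\|$. This inequality and (19) give $\|\xi\|^2=O(\beta\|\xi\|+\beta^2)$, and so

$$\|\xi\|=O(\beta)=O(\|\omega\|+D/c)=O\big(\|\omega\|+(\|\xi\|+\Delta)/c\big).$$

For large $c$, it follows that $\|\xi\|=O(\|\omega\|+\Delta/c)$. Since $\Delta(u)\le\|\xi\|+e$ and $\|u-\tilde u\|\le\|\xi\|+\Delta+D$, estimates (14) and (15) follow from (19). □

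We now turn to sequences. Write $\Delta_k=\Delta(u^k)$ and $\omega^k=\nabla L_{c_k}(x^{k+1},y^k)$, so that (2) means $-\omega^k\in\Omega(c_k,u^k,x^{k+1}-x^k)$. The localization conditions of [13] are

$$\|x^{k+1}-x^k\|\le\sigma\Delta_k, \tag{20}$$

$$\|x^{k+1}-\bar x\|^2\le\Sigma\left(\left\|\big(h(x^{k+1}),\max\{-\mu^k/c_k,\,g(x^{k+1})\}\big)\right\|+\frac1{c_k}\right)\Delta_k. \tag{21}$$

Condition (21) is (13) for the $k$th step. Call a finite or infinite sequence $u^0,u^1,\dots$ *admissible* if each of its steps satisfies (2), (3), (20), and (21).

Two requirements on $\Omega$ are made in [13]. The first is that

$$0\in\Omega(c,\tilde u,x-\tilde x) \tag{22}$$

for all large $c$ and all $(\tilde u,x)$ near $(\bar u,\bar x)$. The second is that, for each fixed $\sigma>0$,

$$\sup\big\{\|v\|\ \big|\ v\in\Omega(c,\tilde u,x-\tilde x),\ \|x-\tilde x\|\le\sigma\Delta(\tilde u)\big\}=o(\Delta(\tilde u)) \tag{23}$$

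as $c\to+\infty$ and $\tilde u\to\bar u$.

**Theorem 3.1** *Let (A) and (23) hold. For any $\varepsilon>0$, $\sigma>1$, and $\Sigma>0$, there exist $\bar c>0$ and $\varepsilon_0>0$ such that the following is true for all $\{c_k\}\subset[\bar c,+\infty)$ and $u^0\in B(\bar u,\varepsilon_0)$.*

*(a) Every admissible sequence, finite or infinite, lies in $B(\bar u,\varepsilon)$.*

*(b) If (22) holds, an infinite admissible sequence exists.*

*(c) Every infinite admissible sequence converges to some $u^*\in\{\bar x\}\times\mathcal M$, and for all $k$,*

$$\Delta_{k+1}\le\tfrac12\Delta_k,\qquad\|u^{k+1}-u^*\|\le\tfrac12\|u^k-u^*\|.$$

*(d) If $c_k\to+\infty$, both rates in (c) are superlinear if and only if $\omega^k=o(\Delta_k)$. In particular, they are superlinear if (23) also holds as $c\to+\infty$ and $\tilde u\to u^*$.*

*(e) Both rates are quadratic if $1/c_k=O(\Delta_k)$ and $\omega^k=O(\Delta_k^2)$.*

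*Proof* Take $M$ from Proposition 3.2. We are free to decrease $\varepsilon$. For an admissible step from $u^k\in B(\bar u,\varepsilon)$, we have $\Delta_k\le\sqrt2\,\varepsilon$ and $\|x^{k+1}-\bar x\|\le(1+\sigma)\Delta_k$. By (23), for small $\varepsilon$ and large $\bar c$ we also have $\|\omega^k\|+\Delta_k/c_k\le\Delta_k/(12M^2)$. Proposition 3.2 then applies and gives

$$\Delta_{k+1}\le M\left(\|\omega^k\|+\frac{\Delta_k}{c_k}\right)\le\frac{\Delta_k}{12M},\qquad\|u^{k+1}-u^k\|\le2M\Delta_k. \tag{24}$$

(a) Set $\varepsilon_0=\varepsilon/(1+6M)$. If $u^0,\dots,u^k\in B(\bar u,\varepsilon)$, then (24) yields

$$\|u^{k+1}-\bar u\|\le\|u^0-\bar u\|+4M\Delta_0\le(1+6M)\varepsilon_0=\varepsilon.$$

The claim follows by induction.

(b) By (a), it suffices to find an admissible step from each $\tilde u\in B(\bar u,\varepsilon)$, for each $c\ge\bar c$. For small $\varepsilon$ and large $\bar c$, the point in (12) exists, and it solves (2) because of (22). It satisfies (20) if $(\gamma\bar c)^{-1/2}\le\sigma-1$, and (21) if $\sqrt2\,\varepsilon\le\gamma\Sigma$.

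(c) By (24), $\{u^k\}$ is a Cauchy sequence and $\Delta_k\to0$. Its limit $u^*$ thus belongs to $\{\bar x\}\times\mathcal M$. Summing the steps from $k$ on gives

$$\Delta_k/\sqrt2\le\|u^k-u^*\|\le4M\Delta_k. \tag{25}$$

Hence $\|u^{k+1}-u^*\|\le4M\Delta_{k+1}\le\Delta_k/3\le\|u^k-u^*\|/2$.

(d), (e) By (25), it is enough to consider $\Delta_k$. The sufficient conditions then follow from the first inequality in (24). For necessity in (d), note that

$$\omega^k=\nabla L(u^{k+1})-\nabla L(u^*)=O(\|u^{k+1}-u^*\|)=O(\Delta_{k+1}).\qquad\square$$

Parts (a)–(c) and (e) contain the corresponding assertions of [13, Theorem 3.3], where $\sigma$ and $\Sigma$ have to be sufficiently large. That theorem also asserts superlinear convergence whenever $c_k\to+\infty$. Part (d) proves this if (23) is understood to hold at all solutions near $\bar u$. If (23) is imposed at $\bar u$ alone, the assertion is false.

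**Example 3.1** Let $n=l=1$, $m=0$, $f(x)=x^2/2$, $h\equiv0$, and $\bar u=(0,0)$. Then (A) holds, $\mathcal M=\mathbb R$, and $\Delta(u)=|x|$. Take

$$\Omega(c,\tilde u,\cdot)=B(0,\tau(c,\tilde u)),\qquad\tau(c,\tilde u)=(|\tilde\lambda|+1/c)\,|\tilde x|,$$

which satisfies (22) and (23). Given $\bar c>0$, $\sigma\ge1$, and $\Sigma>0$, set

$$c_k=\bar c+k,\qquad\lambda^k=a\in(0,1/2],\qquad x^{k+1}=ax^k,\qquad x^0\ne0.$$

Conditions (2), (3), and (20) hold. Condition (21) reads $(\bar c+k)a^{k+2}|x^0|\le\Sigma$, which is true for all $k$ if $|x^0|$ is small. So there are admissible sequences starting arbitrarily close to $\bar u$ with $c_k\to+\infty$ and $\Delta_{k+1}/\Delta_k=a$ for all $k$.

When the multiplier is unique, this difficulty disappears, and the two propositions also yield [13, Theorem 3.2].

**Theorem 3.2** *Let (A) hold with $\mathcal M=\{\bar y\}$. Let $\Omega$ satisfy (22) and*

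$$\sup\{\|v\|\mid v\in\Omega(c,\tilde u,x-\tilde x)\}=o(\|x-\tilde x\|+\|\tilde u-\bar u\|) \tag{26}$$

*as $c\to+\infty$, $\tilde u\to\bar u$, $x\to\bar x$. For every small $\delta>0$ there exist $\bar c,\varepsilon_0>0$ such that, for all $\{c_k\}\subset[\bar c,+\infty)$ and $u^0\in B(\bar u,\varepsilon_0)$, some infinite sequence satisfies (2), (3), and $\|x^{k+1}-x^k\|\le\delta$ for all $k$. Every such sequence obeys $\|u^{k+1}-\bar u\|\le\|u^k-\bar u\|/2$. The rate is superlinear if $c_k\to+\infty$, and quadratic if $1/c_k=O(\Delta_k)$ and $\omega^k=O(\Delta_k\|x^{k+1}-x^k\|+\Delta_k^2)$.*

*Proof* Let $\delta$ and $\varepsilon_0$ be small, and let $\bar c\ge10M$ be large. By (26), Proposition 3.2 applies to any such step from $\tilde u\in B(\bar u,\varepsilon_0)$, and

$$10M\|\omega\|\le\|x-\tilde x\|+\Delta\le\Delta(u)+2\Delta.$$

Now (14) gives $\Delta(u)\le\Delta/3$. Hence $\|u-\bar u\|\le\|\tilde u-\bar u\|/2$ and $\|x-\tilde x\|\le2\Delta$. With the latter bound, the faster rates follow from (14) and (26). After decreasing $\varepsilon_0$ according to $\delta$, a step always exists by (12) and (22). □

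## 4 Local Convergence of the Proximal Variant

In the inexact proximal method of multipliers, the primal step satisfies

$$\left\|\nabla L_{c_k}(x^{k+1},y^k)+\frac1{c_k}(x^{k+1}-x^k)\right\|\le\tau_k,\qquad\tau_k=\tau(c_k,u^k)\ge0. \tag{27}$$

The next result is [13, Theorem 4.3], with the superlinear clause corrected as above. The sequence of Example 3.1 satisfies (27), so the correction is needed here too.

**Theorem 4.1** *Let (A) hold, and let $\tau(c,\tilde u)=o(\Delta(\tilde u))$ as $c\to+\infty$ and $\tilde u\to\bar u$. For any $\varepsilon>0$, $\sigma>1$, and $\Sigma>0$, there exist $\bar c,\varepsilon_0>0$ such that, for all $\{c_k\}\subset[\bar c,+\infty)$ and $u^0\in B(\bar u,\varepsilon_0)$, some infinite sequence satisfies (27), (3), (20), and (21). Every such sequence lies in $B(\bar u,\varepsilon)$ and converges as in Theorem 3.1(c). The rates are superlinear if $c_k\to+\infty$ and $\tau_k=o(\Delta_k)$, and quadratic if $1/c_k=O(\Delta_k)$ and $\tau_k=O(\Delta_k^2)$.*

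*Proof* Condition (27) is (2) with $\Omega(c,\tilde u,d)=d/c+B(0,\tau(c,\tilde u))$. This $\Omega$ satisfies (23), and $\|\omega^k\|\le\tau_k+\sigma\Delta_k/c_k$ on admissible sequences. By Theorem 3.1(a), (c)–(e), it remains to find an admissible step for large $c$ and $\tilde u$ near $\bar u$.

Let $x$ minimize $L_c(\cdot,\tilde y)+\|\cdot-\tilde x\|^2/(2c)$ over $B(\bar x,\rho)$. Comparing with $\bar x$ and using (11), we get $\gamma c\|\xi\|^2\le3\Delta^2/2$. Thus $x$ is interior and satisfies (27) with zero left-hand side. Conditions (20) and (21) follow as in Theorem 3.1(b). □

## 5 Local Convergence of the Variant with Smoothing

As in [13], let $s_\theta:\mathbb R\to\mathbb R$, $\theta>0$, be differentiable functions such that, for some $\Gamma>0$ and all $t$,

$$|s_\theta(t)-\max\{0,t\}|\le\Gamma\theta,\qquad|s_\theta(t)s_\theta'(t)-\max\{0,t\}|\le\Gamma\theta. \tag{28}$$

Let $L_{c,\theta}$ be $L_c$ with $\max\{0,\cdot\}$ replaced componentwise by $s_\theta$, and set $L_{c,0}=L_c$. The primal step now satisfies

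$$\|\nabla L_{c_k,\theta_k}(x^{k+1},y^k)\|\le\tau_k,\qquad\tau_k=\tau(c_k,u^k)\ge0,\quad\theta_k=\theta(c_k,u^k)\ge0. \tag{29}$$

The following is the counterpart of [13, Theorem 5.2]. Two hypotheses of that theorem, $s_\theta\ge\max\{0,\cdot\}$ and $\theta=O(c\Delta^2)$, are not needed.

**Theorem 5.1** *Let (A) and (28) hold, and let $\tau(c,\tilde u)+\theta(c,\tilde u)=o(\Delta(\tilde u))$ as $c\to+\infty$ and $\tilde u\to\bar u$. Then the conclusions of Theorem 4.1 hold with (29) in place of (27), and with $\tau_k+\theta_k$ in place of $\tau_k$ in the conditions on the rates.*

*Proof* Let $c$ be large and $\tilde u$ near $\bar u$. Put $\theta=\theta(c,\tilde u)$ and $r=L_{c,\theta}(\cdot,\tilde y)-L_c(\cdot,\tilde y)$. The vector $\max\{0,\tilde\mu+cg(x)\}$ has norm at most $\|\tilde y\|+c\|b\|$, and at most $\|\tilde y\|$ when $x=\bar x$. By (28), there is therefore a constant $N$ such that, on $B(\bar x,\rho)$,

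$$\|\nabla r(x)\|\le N\theta,\qquad r(\bar x)-r(x)\le N\theta(\|b\|+1/c). \tag{30}$$

Condition (29) is (2) with $\Omega(c,\tilde u,d)=\nabla r(\tilde x+d)+B(0,\tau(c,\tilde u))$. By (30), this $\Omega$ satisfies (23), and $\|\omega^k\|\le\tau_k+N\theta_k$ on admissible sequences. Again, only the existence of an admissible step remains to be shown.

Let $x$ minimize $L_{c,\theta}(\cdot,\tilde y)$ over $B(\bar x,\rho)$. Combining the first inequality in (11) with (30) and completing the square, we get

$$\gamma c\|\xi\|^2\le(\Delta+N\theta)^2+N\theta=o(\Delta).$$

So $x$ is interior, and it satisfies (29) and (21). Moreover, $\omega=-\nabla r(x)=o(\Delta)$, and (14) gives $\|\xi\|=o(\Delta)$. Hence $\|x-\tilde x\|\le\|\xi\|+\Delta\le\sigma\Delta$, which is (20). □

**Remark 5.1** In [13, Remark 5.1], $\tau$ and $\theta$ are bounded by a power greater than one of the residual $\|(\nabla L(x,y),h(x),\min\{\mu,-g(x)\})\|$. This residual is locally Lipschitz-continuous and vanishes on $\{\bar x\}\times\mathcal M$, so it is $O(\Delta(u))$ near $\bar u$. For these practical choices, $\tau_k+\theta_k=o(\Delta_k)$ holds automatically, and $c_k\to+\infty$ does give superlinear convergence.

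## 6 Conclusions

Under second-order sufficiency, the local theory of perturbed augmented Lagrangian methods reduces to the growth inequality (11) and the one-step estimates (14), (15). The first is an integrated form of Lemma 2.1. The other two come from the same lemma and Hoffman's bound for the polyhedron (17). No abstract Newtonian framework or separate stability theorem is required. The argument uses polyhedrality of the multiplier set, and we make no claim about its extension to nonpolyhedral constraints.
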